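# Attribution Feedback Can Prevent Convergence of SHAP-Guided Kernel Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The RSA2C algorithm of Li et al. (2025) uses SHAP values of its critic as the Mahalanobis weights of its actor's kernel. Its convergence theorem bounds the normalized optimality gap by the compatible approximation error $\zeta_{\mathrm a}$ plus a vanishing term. We show that a further, non-vanishing term is needed.

Let the actor and critic stepsizes decay as $t^{-\sigma}$ and $t^{-\nu}$, with $1/2<\sigma<1$ and $0<\nu\le\sigma$. For every $\eta>0$ and every sufficiently small floor on the weights, we construct an MDP with two states and one feature on which $\zeta_{\mathrm a}\le\eta$. The output of RSA2C on this MDP has normalized gap at least $1-\eta$ after any number of epochs. The same actor with a frozen kernel becomes nearly optimal.

We also determine the missing term for finite MDPs with action-independent transitions, assuming bounded iterates and decaying gradient errors. If the actor's Gram matrix eventually varies within a factor $1\pm\Delta$, the limiting gap is at most $\zeta_{\mathrm a}+\Delta B$, where $B$ is the average product of the gradient norm and the coefficient norm. Our examples approach this bound for every $\Delta\in(0,1)$ as the floor tends to zero. Under the same assumptions, the term disappears if $\nu>\sigma$ or if the coefficients are refitted after each kernel change.

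## 1 Introduction

Actor-critic (AC) methods pair a policy with a learned value function. The classical analysis gives the critic the larger stepsize, so that it faces an almost constant policy (Borkar, 1997; Konda & Tsitsiklis, 1999). This relies on the policy moving only when the actor takes a step.

Explainable reinforcement learning has begun to feed explanations back into training. In RSA2C (Li et al., 2025), the mean of a Gaussian policy is a kernel expansion. In each epoch, the Mahalanobis weights of the kernel are reset to the critic's SHAP importances, truncated below at a small floor $\varepsilon_0$. We call these weights the *gate*. For actor and critic stepsizes of order $t^{-3/4}$ and $t^{-1/2}$, their Theorem 4.9 states that a randomly selected iterate satisfies

$$
(1-\gamma)\,\mathbb E\big[J(\pi^\star)-J(\pi_{h_{\tilde t}})\big]\le \zeta_{\mathrm a}+O\big(T^{-1/4}\log^2T\big).\tag{1}
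$$

According to (1), the gate costs nothing in the limit.

However, the coefficients of the expansion are kept when the gate changes. If $K_t$ is the Gram matrix and $\mathbf c_t$ is the coefficient vector, the policy mean $h_t=K_t\mathbf c_t$ obeys

$$
h_{t+1}-h_t=K_t(\mathbf c_{t+1}-\mathbf c_t)+(K_{t+1}-K_t)\,\mathbf c_{t+1}.\tag{2}
$$

The second term moves at the critic's speed. The critic therefore changes the policy that it is evaluating, and a smaller actor stepsize does not slow this loop. This raises the question of *how much return the feedback can cost, and what the best valid form of (1) is.*

### 1.1 Contribution

We work on finite state spaces, where the kernel dictionaries can be exact. The stepsize exponents are $\sigma\in(1/2,1)$ for the actor and $\nu\in(0,1)$ for the critic.

**(i) Almost total failure on two states.** For $\nu\le\sigma$ and a sufficiently small floor, RSA2C can lose almost all of the return forever while $\zeta_{\mathrm a}$ is almost zero (Theorem 4.4 and Corollary 4.5). The algorithm starts from zero, and its updates may be exact or sampled with the prescribed batch sizes. States are independent and uniform, and both function classes contain every function on the state space. Hence (1) is false as stated.

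**(ii) Matching bounds on the error floor.** For action-independent transitions, bounded iterates and decaying gradient errors, (1) becomes true after adding one term (Theorem 4.3). This term is proportional to the relative variation $\Delta$ of the Gram matrix. As the floor tends to zero, our examples show that its constant is optimal for every $\Delta\in(0,1)$. The upper bound allows an adversary to choose the kernels, so the algorithm's own SHAP values can do as much harm as an adversary.

**(iii) The stepsize threshold and a repair.** With bounded iterates and decaying gradient errors, the extra term vanishes when $\nu>\sigma$. The range $\nu\le\sigma$ in (i) therefore cannot be enlarged. The term also vanishes for every $\nu$ if the coefficients are refitted when the gate changes (Theorem 4.6).

The lower bound is the main contribution. The upper bounds use standard arguments.

### 1.2 Related Works

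**Attribution and kernel policies.** RSA2C combines the kernel policies of Lever & Stafford (2015) with the RKHS form (Chau et al., 2022) of SHAP (Lundberg & Lee, 2017). Li et al. name oscillation as a risk and bound the one-step drift caused by a kernel change in their Lemma C.6. Their critic analysis then takes $\|h_{t+1}-h_t\|$ to be of the order of the actor's stepsize. That estimate fails in our example when $\nu<\sigma$. In supervised learning, Zhu et al. (2025) also reweight a kernel by feature importances, but they refit after every reweighting.

**Two-timescale AC.** Finite-time analyses treat policies that depend only on the actor's parameters (Wu et al., 2020; Xu et al., 2020; Olshevsky & Gharesifard, 2022). Di Castro & Mannor (2010) adapt a critic's basis on a third, slowest timescale. Bhatnagar et al. (2022) reverse the actor and critic timescales. Theorem 4.6(b) follows the same principle as these two works.

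**Oscillation and error floors.** The closest earlier phenomenon we know is the chattering of SARSA with function approximation, whose policy also depends on the critic (Gordon, 1996; Zhang et al., 2023). Shi et al. (2026) study feedback between a policy and a learned representation. In our example, the state distribution never changes and the actor may be given exact gradients.

The mechanism is a relaxation oscillation (van der Pol, 1926; Mishchenko & Rozov, 1980), although we use no theorem from that theory. Our upper bound reads the actor as dual averaging with a changing quadratic regularizer (Nesterov, 2009; Fang et al., 2020). It treats the change as a persistent error, in the manner of Nedić & Bertsekas (2010).

## 2 Preliminaries

### 2.1 Markov Decision Process

The state space $\mathcal S\subset\mathbb R^d$ is finite, actions lie in $\mathbb R^m$, and rewards lie in $[0,1]$. The discount factor is $\gamma\in(0,1)$, and the initial distribution $\rho_0$ has full support. Policies are $\pi_h(\cdot\mid s)=\mathcal N(h(s),\Sigma)$ with a fixed $\Sigma\succ0$.

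Write $J$ for the discounted return, $A^\pi$ for the advantage, and $d^\pi$ for the normalized discounted visitation distribution. Let $j(h)=(1-\gamma)J(\pi_h)\in[0,1]$. Because of Gaussian smoothing, $j$ has bounded first and second derivatives. We assume that it has a maximizer $h^\star$, and put

$$\pi^\star=\pi_{h^\star},\qquad \operatorname{gap}(h)=j(h^\star)-j(h).$$

The compatible approximation of $A^{\pi_h}$ is its on-policy least-squares fit by a linear function of $a-h(s)$ at each state:

$$
\hat A_h(s,a)=w_h(s)^\top(a-h(s)),\qquad w_h(s)=\Sigma^{-1}\mathbb E_{a\sim\pi_h(\cdot\mid s)}\big[A^{\pi_h}(s,a)(a-h(s))\big].
$$

For a sequence of iterates $h_t$, define

$$
\zeta(h)=\max_{\pi\in\{\pi_h,\pi^\star\}}\big\|A^{\pi_h}-\hat A_h\big\|_{L^2(d^\pi)},\qquad \zeta_{\mathrm a}=\sup_t\zeta(h_t).
$$

In the proof of (1), the approximation error is the mean of this residual under $d^{\pi^\star}$ at the current iterate. Our quantity is at least as large, which only strengthens the counterexample.

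The policy gradient theorem (Sutton et al., 1999) gives $\partial j/\partial h(s)=d^{\pi_h}(s)w_h(s)$. The performance difference lemma (Kakade & Langford, 2002) gives $\operatorname{gap}(h)=\mathbb E_{d^{\pi^\star}}[A^{\pi_h}]$. Therefore

$$
\operatorname{gap}(h)\le\zeta(h)+\sum_s d^{\pi^\star}(s)\,w_h(s)^\top\big(h^\star(s)-h(s)\big).\tag{3}
$$

### 2.2 RKHS-SHAP

Li et al. use one nonnegative importance per feature, without specifying how the attributions at different states are combined. We take $\Phi_i(V)$ to be the mean absolute SHAP value of feature $i$ for the function $V$, with reference distribution $\rho_0$. SHAP values are linear in $V$, so $\Phi$ is Lipschitz.

Our example has one feature and two equally likely states $s_1,s_2$. The efficiency axiom forces the attribution at $s$ to equal $V(s)-\mathbb EV$, so

$$
\Phi(V)=\tfrac12\,|V(s_1)-V(s_2)|.\tag{4}
$$

On-manifold and off-manifold SHAP therefore coincide. Combining states by the maximum or the root mean square also gives (4).

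## 3 Algorithm Model and Design of the Hard Instance

### 3.1 The RSA2C Recursion

Let both dictionaries equal $\mathcal S$, so that sparsification is exact. The critic has kernel $k(s,s')=\exp(-\|s-s'\|^2/2l^2)$ and ridge parameter $\lambda>0$. The actor's Gram matrix $K_t$ has blocks $\exp(-\frac12(s-s')^\top W_t(s-s'))I_m$. The stepsizes are $\alpha_t=\alpha_0(t+1)^{-\sigma}$ and $\beta_t=\beta_0(t+1)^{-\nu}$, with $\sigma\in(1/2,1)$ and $\nu\in(0,1)$.

**Definition 3.1 (Run).** A *run* with error level $\Xi$ starts from $\mathbf c_0=0$ and $V_0=0$ and satisfies

$$
\begin{aligned}
W_t&=\operatorname{diag}\big(\max\{\Phi_i(V_t)+\xi^{\mathsf W}_{t,i},\,\varepsilon_0\}\big),\qquad h_t=K_t\mathbf c_t,\\
\mathbf c_{t+1}&=\mathbf c_t+\alpha_t\big(\nabla j(h_t)+\xi^{\mathsf A}_t\big),\\
V_{t+1}&=V_t+\beta_t\Big(\mathbb E_{\pi_{h_t}}\big[(r+\gamma V_t(s')-V_t(s))\,k(s,\cdot)\big]-\lambda V_t+\xi^{\mathsf V}_t\Big).
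\end{aligned}
$$

The errors are arbitrary subject to

$$\|\xi^{\mathsf A}_t\|,\ \|\xi^{\mathsf V}_t\|\le\Xi(t+1)^{-1/2},\qquad \|\xi^{\mathsf W}_t\|\le\Xi(t+1)^{-\min\{\nu,1/2\}}.$$

The actor update is the functional gradient step of RSA2C written in coefficients, with the factor $1/(1-\gamma)$ absorbed into $\alpha_0$. Keeping the coefficients when the kernel changes is the convention of Lemma C.6 of Li et al.

*Sampled RSA2C* draws $\Omega((t+1)^{2\sigma})$ fresh transitions in epoch $t$, as their Theorem 4.9 requires. It uses the batch average in the critic update. It estimates $\nabla j$ by the batch average of the temporal-difference (TD) error times the score. By the normal equations, fitting the compatible Advantage Critic to the batch by least squares gives the same estimate. The gate may use $V_t$ or $V_{t-1}$, and either $\rho_0$ or the latest empirical state distribution. On our instances, this algorithm is a run with high probability (Lemma A.1).

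The output after $T$ epochs is $h_{\tilde t}$, where $\Pr(\tilde t=t)$ is proportional to $\alpha_t$ for $t<T$. We write $\mathbb E_T$ for the average over this index, and set $\operatorname{Gap}_T=\mathbb E_T[\operatorname{gap}(h_t)]$.

### 3.2 The Two-State Instance

Fix $\Delta\in(0,1)$, and choose $\delta$, $R$ and the floor so that

$$
0<\delta\le\frac{\Delta(1-\Delta)^2}{4},\qquad R^2=2l^2+\frac{8(1+4\lambda)}{\delta(1-\Delta)},\qquad 0<\varepsilon_0\le\frac{1-\Delta}{R^2}.\tag{5}
$$

The states are $s_1=0$ and $s_2=R$, and actions are scalar. The initial state and every next state are uniform, independently of the past.

Put $k_0=(1-k(s_1,s_2))/2$ and $\theta=k_0/(k_0+\lambda)$. For a sign $\omega\in\{+,-\}$, define

$$
z_\omega=1-\omega\Delta,\qquad u_\omega=1-\omega(\Delta-\delta),\qquad b_\omega=\frac{u_\omega}{z_\omega}=1+\frac{\omega\delta}{z_\omega}.
$$

Thus $u_+<1<u_-$. The sign indicates the direction in which the policy will jump from $u_\omega$. Let $Z(u)$ equal $z_+$ for $u\le u_+$, equal $z_-$ for $u\ge u_-$, and be affine in between. Set

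$$
\psi(z)=\frac{4}{\theta R^2}\log\frac{2}{2-z},\qquad q(u)=\psi(Z(u)),
$$

$$
f(u)=\max\big\{0,\ 1-\delta-(1-4\delta)|u-1|-\delta(u-1)^2\big\}.
$$

For a large action scale $L$, the rewards are

$$
r(s_1,a)=f(a/L)+q(a/L),\qquad r(s_2,a)=f(-a/L).\tag{6}
$$

Each reward is close to a tent. The small increasing term $q$ creates the value difference that SHAP reports.

**Mechanism.** Informally, both normalized policy means equal $u=bz$, where $b$ is a slow actor coefficient and $z$ measures the gate. The critic quickly drives $z$ toward $Z(u)$, so its equilibria satisfy $b=u/Z(u)$. This curve rises up to $u_+$, falls on $[u_+,u_-]$, and then rises again. The optimum $u=1$ lies on the falling part, which repels.

The actor raises $u$ to $u_+$, and the gate throws it past the optimum. The actor then lowers $u$ to $u_-$, and the gate throws it back. The difficulty is that $q$ also pulls the two means apart, which could eventually cancel the gate's signal. The proof controls this drift over infinitely many cycles.

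## 4 Theoretical Guarantees and Their Limits

We first state the assumption used for the upper bounds and define the size of the gate's motion.

**Assumption 4.1 (Bounded iterates).** The sequences $\mathbf c_t$ and $V_t$ are bounded.

Li et al. also assume bounds of this kind. In the lower bound, we prove boundedness instead.

**Definition 4.2 (Spread).** A run has *spread at most $\Delta$* around a matrix $\bar K\succ0$ if, for all sufficiently large $t$,

$$(1-\Delta)\bar K\preceq K_t\preceq(1+\Delta)\bar K.$$

With $\|v\|_{\bar K}^2=v^\top\bar Kv$, set $B_T=\mathbb E_T\big[\|\nabla j(h_t)\|_{\bar K}\,\|\mathbf c_t\|_{\bar K}\big]$.

The two factors in $B_T$ are the RKHS norms of the functional gradient and of the actor's expansion, both taken with the kernel $\bar K$.

We proceed in three steps. We bound the cost of the gate, show that the cost is incurred, and then remove it.

**Step 1: Convergence up to an error floor.** The proof of the following theorem is in Appendix A.3.

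**Theorem 4.3 (Upper bound).** Consider a run that satisfies Assumption 4.1 and has spread at most $\Delta$ around $\bar K$.

(a) If the transitions do not depend on the action, then

$$
\operatorname{Gap}_T\le\zeta_{\mathrm a}+\Delta B_T+O\big(T^{-(1-\sigma)}\big).\tag{7}
$$

(b) For general transitions, $\operatorname{Gap}_T\le\zeta_{\mathrm a}+C\Delta+O(T^{-(1-\sigma)/2})$. Here $C$ depends only on the MDP, the hyperparameters, $\Xi$, $\bar K$, and the bound on $\mathbf c_t$.

At $\sigma=3/4$, the last term of (7) has the rate claimed in (1), without the logarithms.

**Step 2: The error floor is attained.** The next theorem is our main result. It and its corollary are proved in Appendix A.4.

**Theorem 4.4 (Lower bound).** Fix $\gamma,\lambda,l,\Sigma,\alpha_0,\beta_0,\Xi$, and exponents with $1/2<\sigma<1$ and $0<\nu\le\sigma$. Let $\Delta,\delta,R,\varepsilon_0$ satisfy (5), and let

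$$\bar K=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

For all sufficiently large $L$, every run with error level $\Xi$ on the MDP (6) has the following properties.

(a) $\operatorname{Gap}_T\ge\Delta-8\delta$ for every $T\ge1$.

(b) $\zeta_{\mathrm a}\le3\delta$, and Assumption 4.1 holds.

(c) The spread around $\bar K$ is at most $\Delta+\delta$, and $B_T\le1+4\delta/(1-\Delta)$ for every $T$.

If $K_t$ is instead frozen at $\bar K$, then $\limsup_t\operatorname{gap}(h_t)\le\delta$.

As $\delta\to0$, with the floor shrinking as in (5), both the lower bound and the limiting upper bound in (7) tend to $\Delta$. Thus there is no $\Delta\in(0,1)$ for which the coefficient of $\Delta B_T$ can be lowered uniformly in the floor.

For a numerical example, take $l=1$, $\lambda\le0.05$ and $\varepsilon_0\le10^{-4}$. Then $\Delta=1/2$ and $\delta=0.01$ satisfy (5). They give $\operatorname{Gap}_T\ge0.42$ for all $T$, while $\zeta_{\mathrm a}\le0.03$.

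**Corollary 4.5 (Almost total failure).** Let $1/2<\sigma<1$, $0<\nu\le\sigma$ and $\eta\in(0,1)$, and fix all hyperparameters except the floor. For every sufficiently small floor $\varepsilon_0>0$, there is a two-state MDP on which sampled RSA2C satisfies $\mathbb E[\zeta_{\mathrm a}]\le\eta$ and

$$
(1-\gamma)\,\mathbb E\big[J(\pi^\star)-J(\pi_{h_{\tilde t}})\big]\ge1-\eta\qquad\text{for every }T\ge1.
$$

These instances meet the hypotheses under which (1) was stated:

- The kernels are bounded and Lipschitz.
- The Gram matrices and the Fisher operator on the two states are uniformly positive definite.
- The chain mixes in one step.
- The state-action distribution is Lipschitz in $h$.

The MDP does not depend on $T$, so the constant hidden in (1) cannot absorb the gap. Taking zero state perturbation gives the same contradiction with Theorem 4.10 of Li et al.

**Step 3: Removing the error floor.** The second term of (2) can be either cancelled or slowed down. The proof is in Appendix A.5.

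**Theorem 4.6 (Two repairs).** Suppose Assumption 4.1 and the error bounds of Definition 3.1 hold.

(a) Replace the coefficient update by

$$\mathbf c_{t+1}=K_{t+1}^{-1}K_t\big(\mathbf c_t+\alpha_t(\nabla j(h_t)+\xi_t^{\mathsf A})\big).$$

Then $\operatorname{Gap}_T\le\zeta_{\mathrm a}+O(T^{-(1-\sigma)/2})$ for every $\nu\in(0,1)$.

(b) If $\nu>\sigma$, the unmodified recursion satisfies $\operatorname{Gap}_T\le\zeta_{\mathrm a}+O(T^{-(\nu-\sigma)/2})$.

Part (b) needs the gradient estimate to remain accurate although the critic is slow. With action-independent transitions, the TD-based estimate is unbiased for any critic. In general, the advantages may have to come from a separate estimator.

## 5 Conclusion

When a critic's attributions set the actor's kernel, the policy can move on the critic's timescale. With a small floor and a critic at least as fast as the actor, this can destroy almost all of the return on a two-state problem. For action-independent transitions, under our boundedness and accuracy assumptions, (7) gives the worst-case cost with its optimal constant. Refitting the coefficients after each gate change removes that cost.

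**Limitations.** The example is a worst case. It depends on the hyperparameters and uses a large action scale that we do not quantify. It concerns the algorithm and output rule analyzed by Li et al., and says nothing about their experiments or about implementations that normalize the gate. It does not bound the best iterate, because the trajectory briefly passes good policies in each cycle. For action-dependent transitions, we obtain only the linear dependence on $\Delta$ and not its constant.

## References

- Bhatnagar, S., Borkar, V. S., and Guin, S. Actor-critic or critic-actor? A tale of two time scales. arXiv:2210.04470, 2022.
- Borkar, V. S. Stochastic approximation with two time scales. *Systems & Control Letters*, 29, 1997.
- Chau, S. L., Hu, R., Gonzalez, J., and Sejdinovic, D. RKHS-SHAP: Shapley values for kernel methods. *NeurIPS*, 2022.
- Di Castro, D. and Mannor, S. Adaptive bases for reinforcement learning. arXiv:1005.0125, 2010.
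- Fang, H., Harvey, N. J. A., Portella, V. S., and Friedlander, M. P. Online mirror descent and dual averaging: keeping pace in the dynamic case. arXiv:2006.02585, 2020.
- Gordon, G. J. Chattering in SARSA(λ). Technical report, Carnegie Mellon University, 1996.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Konda, V. and Tsitsiklis, J. Actor-critic algorithms. *NeurIPS*, 1999.
- Lever, G. and Stafford, R. Modelling policies in MDPs in reproducing kernel Hilbert space. *AISTATS*, 2015.
- Li, N., Shan, H., Ni, W., Zhang, W., and Li, X. SHAP-guided kernel actor-critic for explainable reinforcement learning. arXiv:2512.05291, 2025. Numbering follows the ICML 2026 version.
- Lundberg, S. M. and Lee, S.-I. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- Mishchenko, E. F. and Rozov, N. Kh. *Differential Equations with Small Parameters and Relaxation Oscillations*. Plenum, 1980.
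- Nedić, A. and Bertsekas, D. P. The effect of deterministic noise in subgradient methods. *Mathematical Programming*, 125, 2010.
- Nesterov, Y. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.
- Olshevsky, A. and Gharesifard, B. A small gain analysis of single timescale actor critic. arXiv:2203.02591, 2022.
- Shi, D., Han, A., Chen, F., Duan, Y., Gao, J., and Hernández-Lobato, J. M. Self-confirming superposition traps in reinforcement learning. arXiv:2609.32966, 2026.
- Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.
- van der Pol, B. On "relaxation-oscillations". *Philosophical Magazine*, 2, 1926.
- Wu, Y., Zhang, W., Xu, P., and Gu, Q. A finite time analysis of two time-scale actor critic methods. arXiv:2005.01350, 2020.
- Xu, T., Wang, Z., and Liang, Y. Non-asymptotic convergence analysis of two time-scale (natural) actor-critic algorithms. arXiv:2005.03557, 2020.
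- Zhang, S., Tachet des Combes, R., and Laroche, R. On the convergence of SARSA with linear function approximation. *ICML*, 2023.
- Zhu, L., Davis, D., Drusvyatskiy, D., and Fazel, M. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.

## A Proofs

### A.1 Constants and Notation

The letters $c$ and $C$ denote positive constants that may change from line to line. In the lower bound, parameters are chosen in this order:

1. the parameters fixed in Theorem 4.4;
2. the radius $\varrho$ of Lemma A.3;
3. a sufficiently small $\mu>0$;
4. a sufficiently large $L$.

In that proof, $c$, $C$ and $O(\cdot)$ do not depend on $\mu$ or $L$. The symbol $o(1)$ refers to $L\to\infty$, uniformly over runs and over the epochs under discussion.

Condition (5) gives $\delta\le\min\{1/27,\ \Delta/4,\ (1-\Delta)/16\}$, as well as $k_0\ge1/4$ and $\theta\ge1/(1+4\lambda)$. The following facts then follow by substitution.

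- On $[0,1+\Delta]$ we have $0<\psi'\le\delta/2$. Hence $0\le q\le\delta$ and $0\le q'\le\delta$, and the rewards lie in $[0,1]$.
- The function $f$ is $1$-Lipschitz, positive on $[-\delta,2+\delta]$, and zero outside $[-1,3]$. Where $f>0$ and $u\ne1$, we have $f''=-2\delta$, and $f'(u)$ has the sign of $1-u$ and magnitude at least $1-4\delta$.
- We have $b_+-b_-\ge2\delta$, $\ b_->1-\delta/\Delta$, and $(1+\Delta)b_+<2$.
- We have $\theta\psi(z_+)/2=2R^{-2}\log\frac2{1+\Delta}>(1-\Delta)/R^2\ge\varepsilon_0$.

### A.2 Supporting Lemmas

These lemmas are proved in Appendix A.6.

**Lemma A.1 (Sampling).** Fix the hyperparameters, $R$, and $p>0$. There is a $\Xi$ such that, for every reward function on the chain of Section 3.2, sampled RSA2C is a run with error level $\Xi$ with probability at least $1-p$. In every run on this chain, $V_t$ is bounded.

**Lemma A.2 (Perturbed ascent).** Let $h_t$ be bounded, and suppose that

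$$\tilde h_{t+1}=\tilde h_t+\alpha_tP_t\big(\nabla j(h_t)+\xi_t^{\mathsf A}\big)+v_t,$$

where the symmetric matrices $P_t$ have eigenvalues in a fixed compact subset of $(0,\infty)$. Then

$$
\operatorname{Gap}_T\le\zeta_{\mathrm a}+C\left(\mathbb E_T\|h_t-\tilde h_t\|^2+\frac{1+\sum_{t<T}\|v_t\|}{\sum_{t<T}\alpha_t}\right)^{1/2}.
$$

**Lemma A.3 (The fast drift near a jump).** Define

$$
F(x,b,e)=q(x)-\psi(z)+f(x)-f\big(x-2(4-z)e\big),\qquad\text{where } z=\frac{x-4e}{b-e}.
$$

There is a radius $0<\varrho<\min\{\Delta/8,\ u_+/2\}$ such that, for each sign $\omega$ and all $(b,e)$ sufficiently close to $(b_\omega,0)$:

(a) $\omega F(x,b,e)\ge\omega F(u_\omega,b,e)$ whenever $|x-u_\omega|\le\varrho$;

(b) $\partial_bF(u_\omega,b,e)\ge c$ and $0\le\omega\,\partial_eF(u_\omega,b,e)\le C$;

(c) $\omega F(x,b,e)\ge c$ for all $x$ between $u_\omega+\omega\varrho$ and $u_{-\omega}+\omega\varrho$.

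### A.3 Proof of Theorem 4.3

Put $g_t=\nabla j(h_t)$ and $\tilde h_t=\bar K\mathbf c_t$. Then $\tilde h_{t+1}=\tilde h_t+\alpha_t\bar K(g_t+\xi_t^{\mathsf A})$.

**(a)** The state distribution does not depend on the policy, so (3) becomes

$$
\operatorname{gap}(h_t)\le\zeta_{\mathrm a}+\langle g_t,h^\star-\tilde h_t\rangle+g_t^\top(\bar K-K_t)\mathbf c_t.
$$

For all but finitely many $t$, we have $\|\bar K^{-1/2}(\bar K-K_t)\bar K^{-1/2}\|\le\Delta$. For these $t$, the last term is at most $\Delta\|g_t\|_{\bar K}\|\mathbf c_t\|_{\bar K}$.

For the middle term, let $E_t=\frac12\|\tilde h_t-h^\star\|^2_{\bar K^{-1}}$. Expanding the square gives

$$
\alpha_t\langle g_t+\xi^{\mathsf A}_t,\ h^\star-\tilde h_t\rangle=E_t-E_{t+1}+\tfrac12\alpha_t^2\|g_t+\xi^{\mathsf A}_t\|_{\bar K}^2 .
$$

Since $\sigma>1/2$, both $\sum\alpha_t^2$ and $\sum\alpha_t\|\xi_t^{\mathsf A}\|$ are finite. As $g_t$ and $\tilde h_t$ are bounded, we get $\sum_{t<T}\alpha_t\langle g_t,h^\star-\tilde h_t\rangle\le C$. Dividing by $\sum_{t<T}\alpha_t=\Theta(T^{1-\sigma})$ proves (7).

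**(b)** Apply Lemma A.2 with $P_t=\bar K$ and $v_t=0$. For all but finitely many $t$, we have $\|h_t-\tilde h_t\|\le\Delta\|\bar K\|\,\|\mathbf c_t\|$. ∎

### A.4 Proof of Theorem 4.4 and Corollary 4.5

**Proof sketch.** After a burn-in, the run alternates between *rests*, in which the policy stays on one side of the optimum, and *switches*, in which it crosses. Each rest lasts long enough to contract the asymmetry between the two states by a fixed factor. Each switch is too short to undo this contraction. The cycle therefore repeats forever, and almost all of the output weight falls outside the switches.

**Step 1: Coordinates.** Define $b_t$, $e_t$, $D_t$ and $z_t$ by

$$
\mathbf c_t=2L\,(e_t+b_t,\ e_t-b_t),\qquad D_t=\frac{V_t(s_1)-V_t(s_2)}{\theta}=\psi(z_t),
$$

and put

$$
x_t=z_tb_t+(4-z_t)e_t,\qquad y_t=z_tb_t-(4-z_t)e_t.\tag{8}
$$

Let $\kappa_t$ be the off-diagonal entry of $K_t$. The normalized means

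$$\hat x_t=h_t(s_1)/L,\qquad \hat y_t=-h_t(s_2)/L$$

are given by (8) with $z_t$ replaced by $\hat z_t=2(1-\kappa_t)$. By (4) and the definition of $\psi$, we have $\hat z_t=z_t$ whenever $\xi^{\mathsf W}_t=0$ and $\theta D_t/2\ge\varepsilon_0$.

Let $\bar f$ and $\bar q$ be the convolutions of $f$ and $q$ with $\mathcal N(0,\Sigma/L^2)$. Write

$$G_t=\bar f'(\hat x_t)+\bar q'(\hat x_t),\qquad H_t=\bar f'(\hat y_t),$$

so that $\nabla j(h_t)=(G_t,-H_t)/(2L)$. Put $\tilde\alpha_t=\alpha_t/(8L^2)$ and $\tilde\beta_t=(k_0+\lambda)\beta_t$. Definition 3.1 gives

$$
\begin{aligned}
b_{t+1}&=b_t+\tilde\alpha_t\big(G_t+H_t+O(L\|\xi_t^{\mathsf A}\|)\big),\\
e_{t+1}&=e_t+\tilde\alpha_t\big(G_t-H_t+O(L\|\xi_t^{\mathsf A}\|)\big),\\
D_{t+1}&=D_t+\tilde\beta_t\big(\bar q(\hat x_t)+\bar f(\hat x_t)-\bar f(\hat y_t)-D_t+O(\|\xi_t^{\mathsf V}\|)\big).
\end{aligned}\tag{9}
$$

The bootstrap term cancels in the last line because both states have the same next-state distribution.

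The *length* of a set of epochs is the sum of $\tilde\alpha_t$ over it. Output probabilities are proportional to length.

**Step 2: Burn-in and basic estimates.** Let $t_0=\lceil L^{1+1/(2-2\sigma)}\rceil$. Since $\sigma>1/2$, we have $Lt_0^{-1/2}=o(1)$ and $\sum_{t<t_0}\alpha_t=o(L)$. Hence $b_t$, $e_t$, $\hat x_t$ and $\hat y_t$ are all $o(1)$ for $t\le t_0$.

During this period, the recursion for $D_t$ averages the input $q(0)+o(1)+O(\|\xi_t^{\mathsf V}\|)$. Its stepsizes are independent of $L$, tend to zero, and have infinite sum. Therefore $D_{t_0}=\psi(z_+)+o(1)$.

For $t\ge t_0$, all error terms in (9), the gate error, and both stepsizes are $o(1)$. Because $\nu\le\sigma$, we also have

$$\tilde\alpha_t/\tilde\beta_t=o(1).\tag{10}$$

Call an epoch *admissible* if $|e_t|\le\mu$ and $-\mu\le b_t\le2$. The remaining estimates of this step hold as long as all epochs since $t_0$ have been admissible. Steps 3 and 4 show inductively that this is always so.

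*The gate stays in its range.* We claim that $D_t$ lies within $9\mu$ of $[\psi(z_+),\psi(z_-)]$. This holds at $t_0$. If it holds at $t$, then

$$
z_+-C\mu\le z_t\le z_-+C\mu.\tag{11}
$$

For small $\mu$ the floor is then inactive, so $(\hat z_t,\hat x_t,\hat y_t)=(z_t,x_t,y_t)+o(1)$. Consequently

$$
D_{t+1}=(1-\tilde\beta_t)D_t+\tilde\beta_t\big(q(x_t)+f(x_t)-f(y_t)+o(1)\big).\tag{12}
$$

The function $q$ takes values in $[\psi(z_+),\psi(z_-)]$, and $|f(x_t)-f(y_t)|\le|x_t-y_t|\le8\mu$. This proves the claim at $t+1$.

*Fast motion.* Always $|b_{t+1}-b_t|\le3\tilde\alpha_t$ and $|e_{t+1}-e_t|\le3\tilde\alpha_t$. Since $x_t=(b_t-e_t)z_t+4e_t$,

$$x_{t+1}-x_t=(b_t-e_t)(z_{t+1}-z_t)+O(\tilde\alpha_t)=o(1).$$

If $b_t\ge u_+/3$, then (10), (12) and the mean value theorem for $\psi$ give

$$
x_{t+1}-x_t=\tilde\beta_t\big(m_tF(x_t,b_t,e_t)+o(1)\big)\qquad\text{for some } m_t\in[c,C].\tag{13}
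$$

*Slow motion.* Suppose that $x_t,y_t\in[-\delta/2,2]$, and that $\omega(1-x_t)$ and $\omega(1-y_t)$ are both at least $\Delta/2$. Both points then lie well inside the same quadratic piece of $f$. So (9) gives

$$
\omega(b_{t+1}-b_t)\ge\tilde\alpha_t,\qquad e_{t+1}-e_t=\tilde\alpha_t\big(\bar q'(\hat x_t)-4\delta(4-z_t)e_t+o(1)\big).\tag{14}
$$

We always have $\bar q'\ge0$. Choose $\epsilon=o(1)$ tending to zero so slowly that $\sqrt\Sigma/L$ and the uniform bound on $|\hat x_t-x_t|$ are both $o(\epsilon)$. Then $\bar q'(\hat x_t)=o(1)$ whenever $x_t\notin[u_+-\epsilon,\,u_-+\epsilon]$.

**Step 3: Rests are long and contract the asymmetry.** An *$\omega$-rest* starts at an epoch at which

- $\omega(u_\omega-x_t)\ge\varrho$ and $|e_t|\le\mu$, and
- either $|b_t-b_{-\omega}|\le\sqrt\mu$, or $\omega=+$ and $|b_t|\le\mu$.

It ends at the first epoch $t_1$ with $\omega(u_\omega-x_{t_1})\le\epsilon$. By Step 2, a $+$-rest starts at $t_0$.

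Before $t_1$ we have $\omega(u_\omega-x_t)>0$. With (8) and (11), this gives $\omega(b_t-b_\omega)\le C\mu$. We now check by induction that (14) applies throughout the rest. While it applies, two things happen:

- The coefficient $b_t$ moves monotonically in direction $\omega$. Hence $-\mu\le b_t\le b_++\sqrt\mu$.
- Since $\bar q'(\hat x_t)=o(1)$ and $4-z_t\ge2$, the value $|e_t|$ falls by at least $\delta\mu\tilde\alpha_t$ whenever $|e_t|\ge\mu/4$. Otherwise $|e_{t+1}|\le\mu/2$.

The next epoch is therefore admissible. Since $(1+\Delta)b_+<2$, both $x$ and $y$ remain in $[-6\mu,\,2-c]$. Before $t_1$ we also have $\omega(1-x_t)\ge\Delta-\delta\ge3\Delta/4$ and $|x_t-y_t|\le8\mu$. So (14) continues to apply.

Because $\sum\tilde\alpha_t=\infty$, the rest must end. At its end, $x_{t_1}=u_\omega+o(1)$.

In the last step of the rest, $x$ moved in direction $\omega$. Moreover $b_{t_1-1}\ge u_+/3$, because $z_{t_1-1}<2$. By (13) and the Lipschitz continuity of $F$ on the relevant compact set,

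$$
\omega F(u_\omega,b_{t_1},e_{t_1})\ge-o(1).\tag{15}
$$

Now $F(u_\omega,b_{t_1},e_{t_1})=\psi(z_\omega)-\psi(z_{t_1})+O(\mu)$. Thus (15) gives $\omega(z_{t_1}-z_\omega)\le C\mu$, while (11) gives $\omega(z_{t_1}-z_\omega)\ge-C\mu$. By (8),

$$
b_{t_1}=b_\omega+O(\mu).\tag{16}
$$

The constant in (16) does not depend on earlier cycles.

During the rest, $b$ has moved by at least $2\delta-O(\sqrt\mu)$, at speed at most $3$. The rest therefore has length at least $\delta/2$. The contraction of $|e_t|$ then gives

$$
|e_{t_1}|\le(1-\delta^2/2)\,\mu.\tag{17}
$$

**Step 4: Switches are short.** The *switch* starts at $t_1$ and ends at the first epoch with $\omega(x_t-u_{-\omega})\ge\varrho$. Put $\tau=\delta^2\mu/12$. We show that the switch has length at most $2\tau$.

Consider the epochs within length $2\tau$ after $t_1$. There $b$ and $e$ change by at most $6\tau=\delta^2\mu/2$. By (16) and (17), we have $b_t=b_\omega+O(\mu)$ and $|e_t|\le\mu$. These epochs are admissible, and Lemma A.3 applies to them. By (11), we also have

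$$\omega(x_t-u_\omega)\ge-C\mu>-\varrho.$$

Thus $x_t$ can leave the $\varrho$-neighborhood of $u_\omega$ only in direction $\omega$.

Until it leaves, (14) applies. It gives $\omega(b_{t+1}-b_t)\ge\tilde\alpha_t$. Because $\bar q'\ge0$, it also gives $e_{t+1}-e_t\ge-C\mu\tilde\alpha_t$. Let $\Theta_t=\omega F(u_\omega,b_t,e_t)$. By Lemma A.3(b) and the mean value theorem,

$$
\Theta_{t+1}-\Theta_t\ge(c-C\mu)\,\tilde\alpha_t\ge c\,\tilde\alpha_t/2 .
$$

Suppose that $x_t$ is still in the neighborhood after length $\tau$. By (15), we have $\Theta_t\ge c\tau/3$ from then until it leaves. Lemma A.3(a) and (13) give $\omega(x_{t+1}-x_t)\ge c\tau\tilde\beta_t$, with a smaller $c$. By (10), $x_t$ leaves within further length $o(1)$.

Once $x_t$ has left, Lemma A.3(c) and (13) give $\omega(x_{t+1}-x_t)\ge c\tilde\beta_t$ until the switch ends. This again takes length $o(1)$. The whole switch therefore has length at most $\tau+o(1)\le2\tau$.

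At the end of the switch, $|e_t|\le\mu$ and $|b_t-b_\omega|\le C\mu\le\sqrt\mu$. So a $(-\omega)$-rest starts. By induction, rests and switches alternate forever, and every epoch is admissible. In both phases $-\mu\le b_t\le b_++\sqrt\mu$. Hence $\hat x_t,\hat y_t\in[-\delta/2,2]$ for all $t\ge0$.

**Step 5: The gap.** Every switch is preceded by a complete rest. For every $T$, the probability that $\tilde t$ lies in a switch is therefore at most $2\tau/(\delta/2)\le\delta$.

At all other epochs, including the burn-in, both $|\hat x_t-1|$ and $|\hat y_t-1|$ are at least $\Delta-2\delta$. At those epochs,

$$
j(h_t)\le1-\delta-(1-4\delta)(\Delta-2\delta)+\delta/2+o(1).
$$

The mean $(L,-L)$ shows that $j(h^\star)\ge1-\delta-o(1)$. So $\operatorname{gap}(h_t)\ge\Delta-7\delta$ outside the switches. Since gaps are nonnegative, $\operatorname{Gap}_T\ge\Delta-8\delta$. This proves (a).

**Step 6: The approximation error.** Let $\varphi$ be the normalized reward at a state, either $f+q$ or $f$. Let $u$ be the normalized mean there. The advantage is $\varphi-\bar\varphi(u)$. By Gaussian integration by parts, its compatible fit has slope $\bar\varphi'(u)$. Since $\varphi$ is Lipschitz, the on-policy residual is $o(1)$.

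Both choices of $\varphi$ have a unique, well-separated maximum at $1$. Hence $h^\star$ exists, and the normalized action under $\pi^\star$ is $1+o(1)$ in $L^2$. The residual under $\pi^\star$ is thus

$$
\varphi(1)-\varphi(u)-\bar\varphi'(u)(1-u)+o(1).\tag{18}
$$

Let $u\in[-\delta/2,2]$. If $|u-1|\le\epsilon$, then (18) is $o(1)$. Otherwise, $f$ contributes $-\delta(1-u)^2+o(1)$. The contribution of $q$ is a difference of two numbers of the same sign, each of magnitude at most $\delta|1-u|$. Hence $\zeta_{\mathrm a}\le3\delta$. The coefficients are bounded by admissibility, and the critic is bounded by Lemma A.1. This proves (b).

For arbitrary $u$, note that $\varphi'$ vanishes outside $[-1,3]$. This gives $|\bar\varphi'(u)(1-u)|\le2(1+\delta)+o(1)$. Therefore

$$\zeta(h)\le4\qquad\text{for every }h.\tag{19}$$

**Step 7: Spread and norms.** The matrices $K_t$ and $\bar K$ share the eigenvectors $(1,-1)$ and $(1,1)$. The ratios of their eigenvalues are $\hat z_t$ and $(4-\hat z_t)/3$. By (11), the spread is at most $\Delta+\delta$.

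A direct calculation gives

$$
\|\nabla j(h_t)\|_{\bar K}\,\|\mathbf c_t\|_{\bar K}=\sqrt{G_t^2-G_tH_t+H_t^2}\ \sqrt{b_t^2+3e_t^2}.
$$

The second factor is at most $b_++O(\sqrt\mu)$. Outside the switches, $G_t$ and $H_t$ have the same sign, so the first factor is at most $1+\delta$. During a switch, it is at most $\sqrt3(1+\delta)$. By Step 5,

$$
B_T\le(1+\delta)^2\big(b_++O(\sqrt\mu)\big)\le1+\frac{4\delta}{1-\Delta}.
$$

This proves (c).

**Step 8: The frozen kernel.** If $K_t=\bar K$, the means are again $o(1)$ at $t_0$. For $t\ge t_0$,

$$
\hat x_{t+1}-\hat x_t=\tilde\alpha_t\big(4G_t-2H_t+o(1)\big),\qquad \hat y_{t+1}-\hat y_t=\tilde\alpha_t\big(4H_t-2G_t+o(1)\big).
$$

Suppose a coordinate lies in $[-\delta/2,2]$ at distance at least $\epsilon$ from $1$. Its own slope points toward $1$ and has magnitude at least $1-5\delta-o(1)$. The other slope has magnitude at most $1+\delta$. The coordinate therefore moves toward $1$ by at least $\tilde\alpha_t$. Both coordinates eventually stay within $o(1)$ of $1$, and the gap is then at most $\delta$. ∎

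**Proof of Corollary 4.5.** Take $\Delta=1-\eta/4$ and $\delta=\Delta(1-\Delta)^2/4\le\eta/64$, and let the floor satisfy (5). Take $\Xi$ from Lemma A.1 with $p=\eta/8$. It does not depend on $L$, so we may then choose $L$ by Theorem 4.4. The expected gap is at least $(1-p)(\Delta-8\delta)\ge1-\eta$. By (19), $\mathbb E[\zeta_{\mathrm a}]\le3\delta+4p\le\eta$. ∎

### A.5 Proof of Theorem 4.6

By Assumption 4.1, all weights lie in a compact interval $[\varepsilon_0,C]$. Gaussian Gram matrices on distinct points are positive definite. Their eigenvalues therefore lie in a fixed compact subset of $(0,\infty)$.

**(a)** The modified update reads $h_{t+1}=h_t+\alpha_tK_t(\nabla j(h_t)+\xi_t^{\mathsf A})$. Apply Lemma A.2 with $\tilde h_t=h_t$, $P_t=K_t$ and $v_t=0$.

**(b)** Let $P_t$ be the Gram matrix computed from $V_t$ without gate error, and let $\tilde h_t=P_t\mathbf c_t$. The gate is Lipschitz in $V$, and $\|V_{t+1}-V_t\|=O(\beta_t)$. Hence

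$$v_t=(P_{t+1}-P_t)\mathbf c_{t+1}=O(\beta_t),\qquad \|h_t-\tilde h_t\|^2=O\big(1/(t+1)\big).$$

Since $\sum_{t<T}\beta_t=O(T^{1-\nu})$, Lemma A.2 gives the claim. ∎

### A.6 Proofs of the Supporting Lemmas

**Proof of Lemma A.1.** Condition on the past. Each batch estimate is an average of independent terms that are sub-Gaussian with scale $O(1+\|V_t\|)$, uniformly over rewards in $[0,1]$. The critic estimate is unbiased. So is the actor estimate, because $s'$ is independent of the action and the score has mean zero.

The probability that either error in epoch $t$ exceeds $\Xi_0(1+\|V_t\|)(t+1)^{-1/2}$ is at most

$$C\exp\big(-c\,\Xi_0^2(t+1)^{2\sigma-1}\big).$$

The same bound holds for a deviation of $\Xi_0(t+1)^{-1/2}$ in the empirical state frequency. For large $\Xi_0$, these probabilities sum to at most $p$. Assume that none of these events occurs.

Write the mean critic update as $\mathbb E[r\,k(s,\cdot)]-MV$, where $M$ is a fixed linear operator. In the critic's RKHS,

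$$
\langle V,MV\rangle=\mathbb E[V(s)^2]-\gamma(\mathbb EV(s))^2+\lambda\|V\|^2\ge\lambda\|V\|^2.
$$

From a fixed epoch onward, this gives $\|V_{t+1}\|\le(1-\lambda\beta_t/2)\|V_t\|+C\beta_t$. So $V_t$ is bounded uniformly over rewards. The same estimate applies to every run.

The required bounds on $\xi^{\mathsf A}_t$ and $\xi^{\mathsf V}_t$ follow. Using empirical frequencies changes the gate by $O((t+1)^{-1/2})$. Using $V_{t-1}$ changes it by $O(\beta_t)$. Both changes are allowed for $\xi_t^{\mathsf W}$. ∎

**Proof of Lemma A.2.** Let $g_t=\nabla j(h_t)$. Since $j$ and $\nabla j$ are Lipschitz,

$$
j(\tilde h_{t+1})\ge j(\tilde h_t)+\alpha_t\langle\nabla j(\tilde h_t),P_tg_t\rangle-C\big(\alpha_t^2+\alpha_t\|\xi^{\mathsf A}_t\|+\|v_t\|\big).
$$

By Young's inequality, the inner product is at least $c\|g_t\|^2-C\|h_t-\tilde h_t\|^2$. Summing over $t$ and using $0\le j\le1$ gives

$$
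\sum_{t<T}\alpha_t\|g_t\|^2\le C\Big(1+\sum_{t<T}\alpha_t\|h_t-\tilde h_t\|^2+\sum_{t<T}\|v_t\|\Big).
$$

We have $d^{\pi_h}\ge(1-\gamma)\rho_0$, and $h_t$ is bounded. So (3) gives $\operatorname{gap}(h_t)\le\zeta_{\mathrm a}+C\|g_t\|$. Jensen's inequality completes the proof. ∎

**Proof of Lemma A.3.** Near $(u_\omega,b_\omega,0)$, the function $F$ is continuous, and it is smooth on each closed side of $x=u_\omega$. At that point, the one-sided derivative $\partial_xF$ equals

$$
-\frac{\psi'(z_\omega)}{b_\omega}<0\quad\text{on the side where }Z\text{ is constant},
$$

$$
\psi'(z_\omega)\Big(\frac{\Delta}{\Delta-\delta}-\frac1{b_\omega}\Big)>0\quad\text{on the other side}.
$$

The second sign uses $b_\omega>1-\delta/\Delta$. Both signs persist in a neighborhood. The constant side is to the left of $u_+$ and to the right of $u_-$. So, as a function of $x$, $F$ has a local minimum at $u_+$ when $\omega=+$ and a local maximum at $u_-$ when $\omega=-$. This proves (a) for small $\varrho$.

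At the same point,

$$
\partial_bF=\frac{\psi'(z_\omega)\,z_\omega}{b_\omega}>0,\qquad \partial_eF=(4-z_\omega)\Big(\frac{\psi'(z_\omega)}{b_\omega}+2f'(u_\omega)\Big).
$$

The second quantity has sign $\omega$, because $\omega f'(u_\omega)\ge1-4\delta$ and $\psi'(z_\omega)\le\delta/2$. Continuity gives (b).

Finally, $F(x,b_\omega,0)=\psi(Z(x))-\psi(x/b_\omega)$. The function $Z(x)-x/b_\omega$ vanishes at $u_\omega$ and is strictly increasing on $[u_+,u_-]$. Hence $\omega F(x,b_\omega,0)>0$ on $[u_+,u_-]\setminus\{u_\omega\}$. By continuity, the same holds slightly beyond $u_{-\omega}$. After shrinking $\varrho$ if necessary, compactness and continuity in $(b,e)$ give (c). ∎
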